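# Sharp Discounting of Score Errors for Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kullback–Leibler (KL) divergence between the data and the output of a diffusion model is controlled by the score matching loss, in which all noise levels count equally. Dupuis et al. (2026) showed that errors at high noise can be discounted exponentially when the score network is $M$-one-sided Lipschitz with $M<1$. We treat every finite $M$. We first characterize all time weightings that give a valid bound. Theirs is one of them, and none decays when $M\ge1$. We then show that this obstruction is of higher order in the loss. Up to a constant independent of the dimension and the horizon, the KL divergence is at most the loss discounted by $e^{-\kappa t}$ plus the $p$-th power of the undiscounted loss, for all $\kappa<2$ and $p<M/(M-1)$. For $M<2$ the data only need a second moment. For $M\ge2$ they need a log-Sobolev inequality at one noise level, which holds for every compactly supported distribution. The thresholds on $\kappa$, $p$ and $M$ are all optimal.

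## 1. Introduction

A diffusion model (DM) produces approximate samples from a distribution $\mu$ on $\mathbb R^d$ by reversing a noising process (Ho et al., 2020). We use the Ornstein–Uhlenbeck (OU) process $(X_t)_{t\ge0}$ started from $\mu$, write $\mu_t$ for its marginals, and call $t$ the noise level. The drift of its time reversal involves an unknown score $s(t,x)$. The sampler replaces the score by a network $s^\theta$, starts from the standard Gaussian $\gamma^d$ at level $T$, and returns a sample of law $\nu_0$ at level $0$.

**Score matching bounds.** Set $\epsilon_t^2:=\mathbb E\|s(t,X_t)-s^\theta(t,X_t)\|^2$ and $\mathrm K_T:=\mathrm{KL}(\mu_T|\gamma^d)$. The standard guarantee (Song et al., 2021) is
$$\mathrm{KL}(\mu|\nu_0)\le \mathcal L_0:=\frac14\int_0^T\epsilon_t^2\,dt+\mathrm K_T. \tag{1}$$
Dupuis et al. (2026) call the slack in (1) the *score matching gap*. Their main result, Theorem 3.7, states that an $M$-one-sided Lipschitz network satisfies
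$$\mathrm{KL}(\mu|\nu_0)\le\frac12\int_0^T\lambda_T(t)\,\epsilon_t^2\,dt+\lambda_T(T)\,\mathrm K_T \tag{2}$$
for an explicit decreasing function $\lambda_T\le1$.

**The non-contractive regime.** If $M<1$, the sampler is a strict contraction and $\lambda_T$ decays exponentially. If $M\ge1$, then $\lambda_T(t)\to1$ as $T\to\infty$ for each fixed $t$. The same happens for the time-dependent constant $1+c/t$, which they also consider. This leads to the following question.

> *Can errors at high noise be discounted when the sampler does not contract?*

Existing discounted bounds either add assumptions or measure the error differently. Dupuis et al. (2026, Theorem 3.10) assume dissipativity, together with a smallness condition from Monmarché et al. (2024). Their reverse KL bound (Theorem 4.3) measures the error under the law of the sampler. So does the weighted total variation bound of Strasman et al. (2026), whose rate depends on $d$. Yang and Wibisono (2022) bound the reverse KL divergence using exponential moments of the error. With $L^2$ errors under the data law, the bounds of Lee et al. (2022) grow with the running time. In a complementary direction, Khelifa et al. (2026) keep the flat weight of (1) and replace the error by its gradient component.

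**Contributions.** In Section 3.1 we determine exactly which weightings can appear in a bound of the form (2). The criterion contains (2), and it shows that no weighting decays when $M\ge1$. Our main result, in Section 3.2, is that exponential discounting nevertheless holds up to a superlinear remainder:
$$\mathrm{KL}(\mu|\nu_0)\le C\Big(\int_0^Te^{-\kappa t}\epsilon_t^2\,dt+e^{-\kappa T}\mathrm K_T+\mathcal L_0^{\,p}\Big). \tag{3}$$
Here $\kappa<2$ is arbitrary, $p>1$ is as in Table 1, and $C$ depends on neither $d$ nor $T$. Section 4 shows that these ranges cannot be enlarged.

| One-sided Lipschitz constant | Assumption on the data | Exponents allowed in (3) |
|---|---|---|
| $M\le1$, or $M_t=1+c/t$ | second moment | all $p<\infty$ |
| $1<M<2$ | second moment | $p<M/(M-1)$ |
| $M\ge2$ | log-Sobolev inequality at some level | $p<M/(M-1)$ |

*Table 1. Range of validity of (3). In the last row, $C$ also depends on that level and on the log-Sobolev constant.*

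**Technical innovations.** A non-contractive sampler can send mass into a region that the data rarely visit and keep it there at almost no further loss. The new step is to bound this trapped mass by a power of the loss larger than one. We use hypercontractivity of the noising process to build small sets that the sampler enters only with small probability. Gaussian isoperimetry then compares the time spent in them with the survival time of a scalar autoregression. The remaining mass is handled by a divergence of Huber type, which contracts at every rate below $2$. We also use the shifted Girsanov method (Arnaudon et al., 2006; Altschuler and Chewi, 2023, 2024). In particular, the sufficiency half of Theorem 3.1 is an application of that method.

The proofs are in the appendix.

**Notation.** $\Phi$ is the standard normal distribution function and $\mathscr W_2$ is the quadratic Wasserstein distance. The Hellinger distance is defined by $\mathsf H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. It contracts under Markov kernels, and for every event $A$,
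$$\mathsf H(P,Q)^2\le\mathrm{KL}(P|Q),\qquad Q(A)\le2P(A)+2\mathsf H(P,Q)^2. \tag{4}$$

## 2. Setup and Technical Background

### 2.1. Background on Diffusion Models

Let $dX_t=-X_t\,dt+\sqrt2\,dB_t$ with $X_0\sim\mu$. We assume that $\mu$ has a finite second moment, since otherwise $\mathrm K_T=\infty$. The score is $s(t,\cdot):=2\nabla\log(d\mu_t/d\gamma^d)$. In backward time $u=T-t$, the sampler solves
$$d\zeta_u=\big(-\zeta_u+s^\theta(T-u,\zeta_u)\big)du+\sqrt2\,dB_u,\qquad\zeta_0\sim\gamma^d.$$
The reversal of $X$ solves the same equation with $s$ in place of $s^\theta$, started from $\mu_T$. We index the sampler by noise level and write $Y_t:=\zeta_{T-t}$. Its law is $\nu_t$, and $Q_{t,t'}$ is its kernel from level $t$ to level $t'<t$.

**Assumption 2.1.** The network is measurable and locally bounded on $(0,T]\times\mathbb R^d$, and continuous in $x$. There is a continuous function $t\mapsto M_t$ on $(0,T]$, bounded below, such that
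$$\langle s^\theta(t,x)-s^\theta(t,y),x-y\rangle\le M_t\|x-y\|^2\quad\text{for all }x,y.$$
Finally, $\nu_t$ converges weakly to a law $\nu_0$ as $t\to0$.

This assumption is in force throughout. We extend the network by setting $s^\theta(t,\cdot):=0$ and $M_t:=0$ for $t>T$. Above level $T$ the sampler is then a stationary OU process, so $\nu_0$ is unchanged. De Bruijn's identity gives $\frac14\int_T^\infty\epsilon_t^2\,dt=\mathrm K_T$. Thus the initialization error is the loss of the zero network, and the loss above level $t$ is
$$\mathcal L_t:=\frac14\int_t^\infty\epsilon_v^2\,dv .$$

### 2.2. Logarithmic Sobolev Inequalities

A law $\hat\mu$ satisfies the log-Sobolev inequality with constant $\rho$, abbreviated $\rho$-LSI, if $\mathrm{Ent}_{\hat\mu}(f)\le\frac\rho2\int\|\nabla f\|^2/f\,d\hat\mu$ for all smooth positive $f$. We use two standard consequences (Otto and Villani, 2000; Bakry et al., 2014).

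- Talagrand's inequality $\mathscr W_2(\cdot,\hat\mu)^2\le2\rho\,\mathrm{KL}(\cdot|\hat\mu)$ holds.
- After time $t$ along the OU flow, the LSI holds with constant $\rho e^{-2t}+1-e^{-2t}$.

## 3. Theoretical Study of Discounted Bounds

We begin by finding out how far weighted bounds alone can go.

### 3.1. Characterizing the Valid Weightings

Fix $d$, $T$ and $(M_t)$. A *weighting* is a measurable function $w$ on $(0,\infty)$ that lies between two positive constants and equals a constant $w_\infty$ on $(T,\infty)$. It is *valid* if
$$\mathrm{KL}(\mu|\nu_0)\le\frac14\int_0^Tw_t\epsilon_t^2\,dt+w_\infty\mathrm K_T \tag{5}$$
for every $\mu$ and every network satisfying Assumption 2.1 with these constants $M_t$.

**Theorem 3.1.** *Let $a_t:=\exp\big(2\int_T^t(M_v-1)\,dv\big)$. A weighting $w$ is valid if and only if*
$$G(t):=\int_0^ta_v\Big(1-\frac1{w_v}\Big)dv\ge0\qquad\text{for all }t>0 .$$

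**Comparison with (2).** Put $A_t:=\int_t^\infty a_v\,dv$. In each case treated by Dupuis et al. (2026), their formula reads $\lambda_T(t)=\sqrt{A_t/A_0}$. For $w=2\lambda_T$ and $w_\infty=\lambda_T(T)$ we find $G(t)=\sqrt{A_0A_t}-A_t\ge0$ on $(0,T]$, after which $G$ decreases to $0$. Hence (2) is a special case.

Other valid weightings can be better by an unbounded factor. Let $I=[t_1,t_1+\delta]\subset(0,T]$. Take $w=2$ before $I$, $w=1$ after $I$, and $w=\int_Ia\big/\big(\int_Ia+\frac12\int_0^{t_1}a\big)$ on $I$. A bounded error supported in $I$ then contributes $O(\delta^2)$ to (5), whereas it contributes order $\delta$ to (2).

The theorem also rules out decaying weights.

**Corollary 3.2.** *If $M_t\equiv M\ge1$ on $(0,T]$, every valid weighting satisfies $\sup_{[t/2,t]}w\ge1/2$ for all $t\in(0,T]$.*

Indeed, $a$ is then nondecreasing on $(0,T]$, so $\int_{t/2}^ta/w\le\int_0^ta\le2\int_{t/2}^ta$.

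### 3.2. Exponential Discounting for Every Lipschitz Constant

Corollary 3.2 only concerns bounds that are linear in the loss. Our main theorem shows that a superlinear remainder removes the obstruction. Set $p_\star(M):=M/(M-1)$ for $M>1$, and $p_\star(M):=\infty$ otherwise.

**Theorem 3.3.** *Let $0<\kappa<2$, $1<p<p_\star(M)$ and $t_0\in[0,T]$. Suppose that $M_t\le M$ on $(t_0,T]$, and that either*

*(i) $M<2$, or*

*(ii) $\mu_{t_0}$ satisfies the $\rho_0$-LSI.*

*Then*
$$\mathrm{KL}(\mu|\nu_0)\le\frac14\int_0^{t_0}\epsilon_t^2\,dt+C\Big(\int_{t_0}^Te^{-\kappa(t-t_0)}\epsilon_t^2\,dt+e^{-\kappa(T-t_0)}\mathrm K_T+\mathcal L_{t_0}^{\,p}\Big).$$
*The constant $C$ depends only on $(M,\kappa,p)$ in case (i), and only on $(M,\kappa,p,\rho_0)$ in case (ii).*

The size of $M_t$ below $t_0$ plays no role, and the remainder involves only the loss above $t_0$.

**Time decay analysis.** The rate $\kappa$ does not deteriorate as $M$ grows. To illustrate the gain, let $M\ge1$ and $t_0=0$, and suppose that $\epsilon_t\le\epsilon\le1$ on $(0,T]$ and $\mathrm K_T\le\epsilon^2$. Both (1) and (2) give a bound of order $T\epsilon^2$. Theorem 3.3 gives $O(\epsilon^2)$ for all horizons $T\le\epsilon^{-2(1-1/p)}$.

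**Remark 3.4** (Diverging constants). If $M_t=1+c/t$ with $c>0$, take $t_0=cp$ and $M=1+1/p$. Case (i) then yields (3) for every $p>1$ and arbitrary data. (For $T<t_0$, use (1).) By comparison, the weight in (2) satisfies $\lambda_T(t)^2\ge1-(t/T)^{2c+1}$.

**Remark 3.5** (Bounded data). Suppose that $\mu$ is supported in a ball of radius $R$, and put $v=1-e^{-2t}$. The Hessian of the log-density of $\mu_t$ is at most $(-1/v+e^{-2t}R^2/v^2)\,\mathrm I_d$. By the Bakry–Émery criterion, case (ii) applies with $t_0=\frac12\log(1+2R^2)$ and $\rho_0=2$. In particular, $C$ does not depend on $R$.

### 3.3. Reduction to a Log-Sobolev Reference

Both cases follow from one statement, in which the data need only be close to a law satisfying an LSI. Write $\mathcal D_{t_0}:=\int_{t_0}^\infty e^{-\kappa(t-t_0)}\epsilon_t^2\,dt$.

**Proposition 3.6.** *Let $M>1$, $0<\kappa<2$, $1<p<p_\star(M)$ and $t_0\ge0$, and suppose that $M_t\le M$ for all $t>t_0$. Let $\hat\mu$ satisfy the $\rho_0$-LSI, and set $\Delta:=\mathrm{KL}(\mu_{t_0}|\hat\mu)$. Then, with $C=C(M,\kappa,p,\rho_0)$,*
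$$\mathrm{KL}(\mu|\nu_0)\le\frac14\int_0^{t_0}\epsilon_t^2\,dt+C\big(\Delta+\mathcal D_{t_0}+\mathcal L_{t_0}^{\,p}\big).$$

When $M<2$, the network itself supplies such a reference law.

**Lemma 3.7.** *Let $t>0$ and $M_t\le M<2$, and put $\alpha:=1-M/2$. For every $\eta>0$ there is a law $\hat\mu$ satisfying the $(1+1/\alpha)$-LSI such that $\mathrm{KL}(\mu_t|\hat\mu)\le(1+\alpha^{-2})\epsilon_t^2+\eta$.*

## 4. Optimality of the Thresholds

Gaussian data already show that each restriction in Theorem 3.3 is needed.

**Theorem 4.1.** *Fix $d\ge1$. In each of the following cases, there is no constant $C$ for which (3) holds for all $T$ and all $M$-one-sided Lipschitz networks.*

*(a) $M\ge0$, $\mu=\gamma^d$, $\kappa=2$ and $p>1$.*

*(b) $M>1$, $\mu=\gamma^d$, $\kappa>0$ and $p\ge M/(M-1)$. This remains true if $e^{-\kappa t}$ is replaced by any bounded weight that tends to $0$.*

*(c) $M\ge2$, $\kappa>0$ and $p>1$, with $\mu$ ranging over the centered Gaussian laws.*

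The example for (b) explains the exponent. For the network $M(x-r)_+$ on the line, the loss per unit time is about $e^{-r^2/2}$. The drift $-x+M(x-r)_+$ has a potential barrier of height $\frac M{M-1}\cdot\frac{r^2}2$, beyond which mass escapes to infinity. Errors placed in regions of low probability also underlie the lower bounds for Langevin dynamics of Lee et al. (2022) and Cao et al. (2026).

## 5. Conclusion

We characterized the weighted score matching bounds that follow from a one-sided Lipschitz condition. We then showed that errors at high noise are exponentially discounted, to first order in the loss, even when the sampler does not contract. The critical order of the remainder is $M/(M-1)$, and an assumption on the data becomes necessary exactly at $M=2$.

**Limitations & future works.** The constant in Theorem 3.3 is not optimized and may be large. Its gain over (1) therefore concerns small losses at high noise, and the exponent $p$ is close to $1$ when $M$ is large. We consider only continuous time and report no experiments. Explicit constants and discretized samplers are natural next steps.

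---

# Appendix

- Appendix A collects known tools, in the forms that we need.
- Appendix B proves the results of Section 3.
- Appendix C proves Theorem 4.1.

## A. Additional Technical Background

Call a drift $b$ on $[0,U]\times\mathbb R^d$ *$L$-regular* if it is measurable, locally bounded, continuous in $x$, and satisfies $\langle b_u(x)-b_u(y),x-y\rangle\le L_u\|x-y\|^2$ for a bounded measurable function $L$. The equation
$$d\zeta_u=b_u(\zeta_u)\,du+\sqrt2\,dB_u \tag{6}$$
then has a unique solution for every continuous driving path. By Girsanov's theorem and localization, its marginals at positive times have densities. Between two positive levels, the drift of the sampler is regular with $L=M_t-1$.

### A.1. Girsanov Bounds and Their Shifted Version

Let $\xi$ satisfy $d\xi_u=(b_u(\xi_u)+\mathsf e_u)\,du+\sqrt2\,dB_u$ with $\mathsf e$ adapted. Inside a divergence, we identify a random variable with its law. Then
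$$\mathrm{KL}(\xi_{[0,U]}|\zeta_{[0,U]})\le\mathrm{KL}(\xi_0|\zeta_0)+\frac14\int_0^U\mathbb E\|\mathsf e_u\|^2du. \tag{7}$$
Indeed, a Brownian motion with adapted drift $v$ has entropy at most $\frac12\mathbb E\int\|v\|^2$ relative to Wiener measure (Lehec, 2013, Proposition 1). We apply this conditionally on $\xi_0$, and then use data processing and the chain rule.

In particular, for $0<t'<t$,
$$\mathrm{KL}\big((X_t,X_{t'})\,\big|\,\mu_t\otimes Q_{t,t'}\big)\le\frac14\int_{t'}^t\epsilon_v^2\,dv,\qquad \mathrm{KL}(\mu|\nu_0)\le\mathrm{KL}(\mu_t|\nu_t)+\frac14\int_0^t\epsilon_v^2\,dv. \tag{8}$$
The second inequality uses the joint lower semicontinuity of KL.

For $c>0$, define
$$\mathrm{KL}_c(P|Q):=\inf_{\tilde P}\big\{\mathrm{KL}(\tilde P|Q)+c\,\mathscr W_2(\tilde P,P)^2\big\}\le\mathrm{KL}(P|Q).$$
If $P_n\to P$ and $Q_n\to Q$ weakly and $c_n\to\infty$, lower semicontinuity gives
$$\mathrm{KL}(P|Q)\le\liminf_n\mathrm{KL}_{c_n}(P_n|Q_n). \tag{9}$$
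The next lemma is a form of the shifted Girsanov argument of Altschuler and Chewi (2023, 2024).

**Lemma A.1.** *Let $w>0$ be measurable and let $c>0$ be Lipschitz on $[0,U]$, with $\dot c+2Lc\le4c^2(1-1/w)$ almost everywhere. Then*
$$\mathrm{KL}_{c_U}(\xi_U|\zeta_U)\le\mathrm{KL}_{c_0}(\xi_0|\zeta_0)+\frac14\int_0^Uw_u\,\mathbb E\|\mathsf e_u\|^2du .$$
*In particular, if $L\ge0$ is constant,*
$$\mathrm{KL}(\xi_1|\zeta_1)\le\mathrm{KL}_{e^{2L}}(\xi_0|\zeta_0)+\frac12\int_0^1\mathbb E\|\mathsf e_u\|^2du. \tag{10}$$

*Proof.* Couple a variable $\tilde\xi_0$ of arbitrary law optimally with $\xi_0$, independently of $B$. With $Z:=\xi-\tilde\xi$, solve $d\tilde\xi=(b(\tilde\xi)+4cZ)\,du+\sqrt2\,dB$ path by path. Then
$$\frac d{du}\big(c\|Z\|^2\big)\le(\dot c+2Lc-8c^2)\|Z\|^2+2c\|\mathsf e\|\|Z\|\le-4c^2\|Z\|^2+\frac w4\|\mathsf e\|^2 .$$
By (7), $\mathrm{KL}(\tilde\xi_U|\zeta_U)\le\mathrm{KL}(\tilde\xi_0|\zeta_0)+\int_0^U4c^2\,\mathbb E\|Z\|^2du$. Integrate the first inequality, add the second, and optimize over the law of $\tilde\xi_0$.

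For (10), take $w=2$ and $1/c_u=2\int_u^{1+\delta}e^{-2L(v-u)}dv$. Then $\dot c+2Lc=2c^2$ and $c_0\le e^{2L}$, while $c_1\to\infty$ as $\delta\to0$. Conclude with (9). ∎

### A.2. Hypercontractivity of the Noising Process

The following lemma uses the argument of Gross (1975). For the heat flow, see Kook and Vempala (2025) and Klartag and Ordentlich (2024).

**Lemma A.2.** *Let $\hat X$ be an OU process whose marginals satisfy the $\rho$-LSI at all levels in $[t',t]$. Denote these marginals by $\hat\mu_\cdot$, and put $q:=e^{-(t-t')/\rho}$. Then*

*(a) $\mathbb P(\hat X_{t'}\in A,\hat X_t\in B)\le(\hat\mu_{t'}(A)\hat\mu_t(B))^{1/(1+q)}$;*

*(b) $\mathrm{Var}\big(\mathbb E[g(\hat X_t)|\hat X_{t'}]\big)\le q^2\,\mathrm{Var}\big(g(\hat X_t)\big)$;*

*(c) $\mathrm{KL}(\mu_t|\hat\mu_t)\le q^2\,\mathrm{KL}(\mu_{t'}|\hat\mu_{t'})$.*

*Proof.* Let $f$ lie between two positive constants, and set $f_v(y):=\mathbb E[f(\hat X_{t'})|\hat X_{t'+v}=y]$. This function is smooth for $v>0$, and it is a bounded martingale along the reversed diffusion. Let $k(v)=1+(k_0-1)e^{2v/\rho}$ with $k_0>1$. Taking norms and expectations under $\hat\mu_{t'+v}$, Itô's formula gives
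$$\frac d{dv}\log\|f_v\|_{k}=\frac1{\mathbb E f_v^k}\Big(\frac{k'}{k^2}\mathrm{Ent}(f_v^k)-(k-1)\,\mathbb E\big[f_v^{k-2}\|\nabla f_v\|^2\big]\Big).$$
This is nonpositive by the LSI applied to $f_v^k$. By Jensen's inequality, $\limsup_{v\to0}\|f_v\|_{k(v)}\le\|f\|_{k_0}$. Therefore
$$\|f_{t-t'}\|_{1+(k_0-1)/q^2}\le\|f\|_{k_0},$$
and this extends to all bounded $f\ge0$.

For (a), take $k_0=1+q$ and $f=\mathbf 1_A$, and apply Hölder's inequality. For (b), expand to second order around $f=1$. This shows that $f\mapsto f_{t-t'}$ has norm at most $q$ on centered functions in $L^2$, hence so does its adjoint. For (c), let $f$ be a bounded probability density, take logarithms, divide by $k_0-1$ and let $k_0\to1$. General densities follow by truncation and lower semicontinuity. ∎

### A.3. Isoperimetry of the Sampler's Kernel

For reversible diffusions, the next inequalities are due to Bakry and Ledoux (1996) and Bakry et al. (2015). We include proofs because our drifts depend on time and need not be gradients.

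**Lemma A.3.** *Let $Q$ be the kernel of (6) over time $h$, with $L$ constant. Put $\beta:=e^{Lh}$ and $\sigma^2:=2\int_0^he^{2Lu}du$.*

*(a) For every Borel set $A$, the function $\Phi^{-1}(Q(\cdot,A))$ is either $(\beta/\sigma)$-Lipschitz or identically $\pm\infty$.*

*(b) If $g$ is $(\beta/\sigma)$-Lipschitz and $Q(y,\{g>c\})\le\Phi(z)$, then $Q(y,\{g>c+\beta x\})\le\Phi(z-x)$ for all $x\ge0$.*

*Proof.* (a) Start $\zeta$ from $x$. Start $\zeta'$ from $y$, with the same noise and an additional drift $v_u$. Until the two processes meet, $v_u$ points towards $\zeta_u$ and has norm $\|x-y\|e^{-Lu}/\int_0^he^{-2Lu'}du'$. Afterwards it vanishes. Before they meet, the derivative of $e^{-Lu}\|\zeta_u-\zeta'_u\|$ is at most $-e^{-Lu}\|v_u\|$, so $\zeta_h=\zeta'_h$.

The martingale $N=-\int v\cdot dB/\sqrt2$ satisfies $\langle N\rangle_h\le r^2$, where $r:=\beta\|x-y\|/\sigma$. Let $\xi$ be an independent standard normal variable, and set $N':=N_h+\sqrt{r^2-\langle N\rangle_h}\,\xi$. Its Laplace transform shows that $N'\sim\mathrm N(0,r^2)$. By Girsanov's theorem and the Neyman–Pearson lemma,
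$$Q(y,A)=\mathbb E\big[e^{N'-r^2/2}\mathbf 1_{\zeta_h\in A}\big]\le\Phi\big(\Phi^{-1}(Q(x,A))+r\big).$$

(b) Shifting the driving path by a Cameron–Martin function $k$ moves $\zeta_h$ by at most $\sqrt2\int_0^he^{L(h-u)}\|\dot k_u\|du\le\sigma\|\dot k\|_{L^2}$. Hence the enlargement of the event $\{g(\zeta_h)\le c\}$ by the Cameron–Martin ball of radius $x$ lies in $\{g(\zeta_h)\le c+\beta x\}$. The first event has probability at least $\Phi(-z)$. By the isoperimetric inequality of Borell (1975), its enlargement has probability at least $\Phi(-z+x)$. ∎

## B. Omitted Proofs of Section 3

### B.1. Proof of Theorem 3.1

*Sufficiency.* Fix a small $\eta>0$. We apply Lemma A.1 to the reversal of $X$ and to the sampler, from level $T+1/\eta$ down to level $\eta$, with
$$c(t):=\frac{a_t}{4(G(t)+\eta a_\eta)} .$$
We have $c'(t)=2(M_t-1)c-4c^2(1-1/w_t)$. In backward time this is the hypothesis of the lemma, with equality. Thus
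$$\mathrm{KL}_{c(\eta)}(\mu_\eta|\nu_\eta)\le\mathrm{KL}(\mu_{T+1/\eta}|\gamma^d)+\frac14\int_0^\infty w_t\epsilon_t^2\,dt .$$
Since $M_t$ is bounded below, $G(\eta)\le\int_0^\eta a=O(\eta a_\eta)$, so $c(\eta)\to\infty$ as $\eta\to0$. Now (9) gives (5).

*Necessity.* Let $M'\le M$ be a bounded measurable function on $(0,T]$, and put $\alpha_t:=\exp\int_0^t(M'_v-1)\,dv$. Take $\mu=\mathrm N(m_0,\mathrm I_d)$. Then $\mu_t$ has mean $m_t=e^{-t}m_0$, and $s(t,x)=2m_t$. For a unit vector $\mathbf u$ and $R>0$, choose $m_0$ and the network so that
$$m_T=\frac{R\alpha_T}{w_\infty}\mathbf u,\qquad s^\theta(t,x)=2m_t+M'_t(x-m_t)-\frac{2R\alpha_t}{w_t}\mathbf u .$$
The equation of the sampler is linear. Solving it gives $\nu_0=\mathrm N(m_0-RJ\mathbf u,\Sigma\,\mathrm I_d)$, where
$$J=\frac{\alpha_T^2}{w_\infty}+2\int_0^T\frac{\alpha_t^2}{w_t}dt,\qquad\Sigma=\alpha_T^2+2\int_0^T\alpha_t^2\,dt .$$
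The left side of (5) is at least $R^2J^2/(2\Sigma)$. Since $\epsilon_t^2=d\,M_t'^2+4R^2\alpha_t^2/w_t^2$ and $\mathrm K_T=\|m_T\|^2/2$, the right side is $R^2J/2+O(1)$. Letting $R\to\infty$ yields $J\le\Sigma$, that is,
$$\int_0^T\alpha_t^2\Big(1-\frac1{w_t}\Big)dt+\frac{\alpha_T^2}2\Big(1-\frac1{w_\infty}\Big)\ge0 .$$

Now fix $\tau\in(0,T]$ and take $M'_t=\min(M_t,n)-n(t-\tau)_+$. As $n\to\infty$, the ratio $\alpha_t^2/\alpha_\tau^2$ converges boundedly to $(a_t/a_\tau)\mathbf 1_{t\le\tau}$. For $\tau<T$ we obtain $G(\tau)\ge0$. For $\tau=T$ we obtain $G(\infty)\ge0$, because $\int_T^\infty a=1/2$. Since $G$ is continuous, and monotone on $[T,\infty)$, it is nonnegative everywhere. ∎

### B.2. Proof of Proposition 3.6

In this subsection, $C$ denotes constants that depend only on $(M,\kappa,p,\rho_0)$. Put $S:=\Delta+\mathcal L_{t_0}$.

We may assume that $0<S\le S_0$, where $S_0\le1$ is a small constant with the same dependence. Indeed, if $S=0$ or $S>S_0$, then $\mathcal L_{t_0}\le\Delta$ or $\mathcal L_{t_0}\ge S_0/2$. In both cases $\mathcal L_{t_0}\le C(\Delta+\mathcal L_{t_0}^p)$, and (1) gives the result.

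**Parameters.** Let $L:=M-1$, so that $p_\star(M)=1+1/L$. Fix $\rho>1$ such that $\kappa<2/\rho$ and $p<1+1/(\rho L)$. For $h>0$ and an integer $n\ge1$, put
$$q:=e^{-h/\rho},\qquad\beta:=e^{Lh},\qquad\chi:=\frac{(\sum_{i=0}^{n-1}\beta^i)^2}{\sum_{i=0}^{n-1}\beta^{2i}}=\coth\Big(\frac{Lh}2\Big)\tanh\Big(\frac{nLh}2\Big).$$
As $n\to\infty$ and then $h\to0$, we have $\frac{1-q}2(\chi-3)\to1/(\rho L)$. We can therefore fix $h$, $n$ and $\omega$ with
$$0<\omega<\frac{1-q}2,\qquad1+\omega(\chi-3)\ge p. \tag{11}$$
Finally, set $\lambda:=e^{-\kappa h}\in(q^2,1)$ and $\Lambda:=4n$.

**The reference process.** Let $(\hat X_t)_{t\ge t_0}$ be the OU process with $\hat X_{t_0}\sim\hat\mu$. By Section 2.2, its marginals satisfy the $\rho$-LSI at all levels from
$$\tau_0:=t_0+2+\tfrac12\log\big(1+\rho_0/(\rho-1)\big)$$
onwards. For $j\ge0$, write $\tau_j:=\tau_0+jh$, $\hat X^j:=\hat X_{\tau_j}$ and $Y^j:=Y_{\tau_j}$. Denote the laws of these two variables by $\hat\mu^j$ and $\nu^j$. For $j\ge1$, let $Q_j:=Q_{\tau_j,\tau_{j-1}}$. The sampler runs through the indices $j$ in decreasing order.

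Data processing and Lemma A.2(c) give $\mathrm{KL}(\mu_{\tau_j}|\hat\mu^j)\le q^{2j}\Delta$. Since $\nu^j=\gamma^d$ for large $j$, it follows that $\mathsf H(\hat\mu^j,\nu^j)\to0$.

We compare $(\hat X^j,\hat X^{j-1})$ successively with $(X_{\tau_j},X_{\tau_{j-1}})$, with $\mu_{\tau_j}\otimes Q_j$ and with $\hat\mu^j\otimes Q_j$. The triangle inequality, (4) and (8) give
$$\mathsf H\big((\hat X^j,\hat X^{j-1}),\,\hat\mu^j\otimes Q_j\big)^2\le\ell_j:=8q^{2(j-1)}\Delta+\frac12\int_{\tau_{j-1}}^{\tau_j}\epsilon_t^2\,dt. \tag{12}$$
Note that $\sum_j\ell_j\le CS$ and $\sum_j\lambda^j\ell_j\le C(\Delta+\mathcal D_{t_0})$.

**The Huber divergence.** Let $\psi(x)=(x-1)^2$ on $[0,\Lambda]$, extended affinely with slope $2(\Lambda-1)$. With $f_j:=d\nu^j/d\hat\mu^j$, define
$$F_j:=\int\psi(f_j)\,d\hat\mu^j,\qquad V_j:=\mathrm{Var}_{\hat\mu^j}\big(\min(f_j,\Lambda)\big),\qquad E_j:=\int(f_j-\Lambda)_+\,d\hat\mu^j .$$
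We have $(\sqrt x-1)^2\le\psi(x)\le C(\sqrt x-1)^2$, and $\min(f_j,\Lambda)$ has mean $1-E_j$. Hence
$$\mathsf H(\hat\mu^j,\nu^j)^2\le F_j\le C\,\mathsf H(\hat\mu^j,\nu^j)^2,\qquad F_j=V_j+E_j^2+2(\Lambda-1)E_j. \tag{13}$$

The first lemma shows that $F_j$ contracts, apart from the excess mass $E_j$.

**Lemma B.1.** *For $j\ge1$, we have $F_{j-1}\le F_j-(1-\lambda)V_j+C\ell_j$. Consequently,*
$$F_0+\sum_{j\ge0}\hat\mu^j(f_j>2)\le CS,\qquad F_{j-1}\le\lambda F_j+2\Lambda E_j+C\ell_j. \tag{14}$$

*Proof.* The pair $(\hat X^j,\hat X^{j-1})$ has a positive Lebesgue density. Let $r$ be the density of $\hat\mu^j\otimes Q_j$ with respect to its law, evaluated at the pair. Then
$$\mathbb E[r|\hat X^j]=1,\qquad\mathbb E(\sqrt r-1)^2\le\ell_j,\qquad f_{j-1}(\hat X^{j-1})=\mathbb E[f_j(\hat X^j)\,r\,|\hat X^{j-1}].$$
Put
$$g:=\min(f_j(\hat X^j),\Lambda),\qquad g_0:=\mathbb E[g|\hat X^{j-1}],\qquad g_1:=\mathbb E[gr|\hat X^{j-1}].$$
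All three have mean $m:=1-E_j$. The variable $f_{j-1}(\hat X^{j-1})-g_1$ is nonnegative with mean $E_j$, and $\psi'\le2(\Lambda-1)$. With $\tilde\psi(x):=\psi(x)-\psi(m)-\psi'(m)(x-m)$, we deduce from (13) that
$$F_{j-1}\le\mathbb E\psi(g_1)+2(\Lambda-1)E_j=F_j-V_j+\mathbb E\tilde\psi(g_1).$$

For $x\ge0$ and $y\in[0,\Lambda]$, we claim that
$$\tilde\psi(x)\le\lambda q^{-2}(y-m)^2+C(\sqrt x-\sqrt y)^2 .$$
If $x\le4\Lambda$, use $\tilde\psi(x)\le(x-m)^2$, Young's inequality with $\lambda q^{-2}>1$, and $(x-y)^2\le9\Lambda(\sqrt x-\sqrt y)^2$. If $x>4\Lambda$, use $\tilde\psi(x)\le2\Lambda x\le8\Lambda(\sqrt x-\sqrt y)^2$.

We apply the claim with $(x,y)=(g_1,g_0)$. Lemma A.2(b) gives $\mathbb E(g_0-m)^2\le q^2V_j$. The triangle inequality in conditional $L^2$ gives
$$\mathbb E(\sqrt{g_1}-\sqrt{g_0})^2\le\mathbb E\big[g(\sqrt r-1)^2\big]\le\Lambda\ell_j .$$
This proves the first assertion.

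Summing it over $j$ and using $F_j\to0$, we get $F_0+(1-\lambda)\sum_{j\ge1}V_j\le CS$. Moreover $V_0\le F_0$, and $\hat\mu^j(f_j>2)\le V_j$ by Chebyshev's inequality, since $m\le1$. This gives the first part of (14). The second follows from $V_j\ge F_j-2\Lambda E_j$. ∎

**The exceptional sets.** It remains to bound $E_j$. Put $\pi:=S^\omega$, and define $z_\star$ by $\Phi(-z_\star)=\pi$. Set $N_0:=\{f_0>2\}$ and, for $j\ge1$,
$$B_j:=\{y:Q_j(y,N_{j-1})>\pi\},\qquad N_j:=\{f_j>2\}\cup B_j .$$
Outside $N_j$, the density $f_j$ is at most $2$, and the sampler enters $N_{j-1}$ with probability at most $\pi$. Hypercontractivity keeps these sets small.

**Lemma B.2.** *The numbers $x_j:=\hat\mu^j(N_j)$ satisfy $\sum_{j\ge0}x_j\le CS/\pi$.*

*Proof.* Let $b:=\hat\mu^j(B_j)$. By (4), (12) and Lemma A.2(a),
$$\pi b\le(\hat\mu^j\otimes Q_j)(B_j\times N_{j-1})\le2(b\,x_{j-1})^{1/(1+q)}+2\ell_j .$$
So either $b\le4\ell_j/\pi$ or $b^q\le(4/\pi)^{1+q}x_{j-1}$. Therefore
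$$(4/\pi)^{1+q}x_{j-1}^{1-q}\le\tfrac12\quad\Longrightarrow\quad x_j\le\hat\mu^j(f_j>2)+\frac{4\ell_j}\pi+\frac{x_{j-1}}2. \tag{15}$$
By (14), there is a constant $C_1$ with $\sum_{j\ge0}\hat\mu^j(f_j>2)+\frac4\pi\sum_{j\ge1}\ell_j\le C_1S/\pi$.

We prove by induction that $\sum_{i\le j}x_i\le2C_1S/\pi$. This is clear for $j=0$. If it holds for $j-1$, then for all $1\le i\le j$,
$$(4/\pi)^{1+q}x_{i-1}^{1-q}\le16\,(2C_1)^{1-q}S^{1-q-2\omega}\le\tfrac12,$$
by (11), provided $S_0$ is small. Summing (15) gives $\sum_{i\le j}x_i\le C_1S/\pi+\frac12\sum_{i<j}x_i\le2C_1S/\pi$. ∎

The next lemma is the key estimate: a long stay in the exceptional sets has superlinearly small probability.

**Lemma B.3.** *For every $J\ge0$, the event $\mathcal T_J:=\{Y^i\in N_i\text{ for all }J\le i<J+n\}$ has probability at most $CS^p$.*

*Proof.* Let $\xi_1,\xi_2,\dots$ be independent standard normal variables. For $z\in\mathbb R$, define
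$$W_1=z+\xi_1,\qquad W_{i+1}=\beta W_i-z_\star+\xi_{i+1},\qquad\Pi_k(z):=\mathbb P(W_1>0,\dots,W_k>0),$$
and put $\Pi_k(-\infty):=0$. Each $\Pi_k$ is nondecreasing, $\Pi_1=\Phi$, and
$$\Pi_{k+1}(z)=\mathbb E\big[\mathbf 1_{W_1>0}\,\Pi_k(\beta W_1-z_\star)\big]. \tag{16}$$

*Step 1: comparison.* Let $z_j(y):=\Phi^{-1}(Q_j(y,N_{j-1}))$. Lemma B.2 gives $x_j<1$ for small $S_0$, so $z_j\not\equiv+\infty$. By Lemma A.3(a), $z_j$ is either $(\beta/\sigma)$-Lipschitz or identically $-\infty$. We claim that for $j\ge k\ge1$,
$$\mathbb P\big(Y^{j-1}\in N_{j-1},\dots,Y^{j-k}\in N_{j-k}\,\big|\,Y^j=y\big)\le\Pi_k(z_j(y)). \tag{17}$$

For $k=1$ this is an equality. Assume it for $k$, let $j\ge k+1$, and condition on $Y^j=y$. We may suppose that $z:=z_j(y)$ is finite. Define
$$\Theta:=\begin{cases}\max\big(z_{j-1}(Y^{j-1}),-z_\star\big)&\text{if }Y^{j-1}\in N_{j-1},\\-\infty&\text{otherwise,}\end{cases}\qquad\Theta':=\begin{cases}\beta W_1-z_\star&\text{if }W_1>0,\\-\infty&\text{otherwise.}\end{cases}$$
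Both variables exceed any real $c<-z_\star$ with probability $\Phi(z)$. Since $\{z_{j-1}>-z_\star\}=B_{j-1}\subset N_{j-1}$, Lemma A.3(b) gives, for $x\ge0$,
$$\mathbb P(\Theta>-z_\star+\beta x)\le\Phi(z-x)=\mathbb P(\Theta'>-z_\star+\beta x).$$
(This is trivial if $z_{j-1}\equiv-\infty$.) So $\Theta'$ stochastically dominates $\Theta$. By the Markov property, the induction hypothesis and (16), the probability in (17) for $k+1$ is at most
$$\mathbb E\,\Pi_k(\Theta)\le\mathbb E\,\Pi_k(\Theta')=\Pi_{k+1}(z).$$

*Step 2: the scalar chain.* The law of $W_1$ given $W_1>0$ has a monotone likelihood ratio in $z$. By (16), $\Pi_n(z)/\Phi(z)$ is therefore nondecreasing. For $z=-z_\star$ we have $W_n=\sum_{i=1}^n\beta^{n-i}(\xi_i-z_\star)$, so
$$\Pi_n(-z_\star)\le\mathbb P(W_n>0)=\Phi(-z_\star\sqrt\chi)\le\pi^{\chi-1}.$$
The last inequality holds for small $S_0$, because $\log\Phi(-z\sqrt\chi)/\log\Phi(-z)\to\chi$ as $z\to\infty$. If $y\notin N_j$, then $z_j(y)\le-z_\star$, and we conclude that
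$$\Pi_n(z_j(y))\le\pi^{\chi-2}\,Q_j(y,N_{j-1}). \tag{18}$$

*Step 3: the last entrance.* By (4), $\nu^j(N_j)\le2x_j+2\mathsf H(\hat\mu^j,\nu^j)^2\to0$. Almost surely, there is thus a smallest index $j\ge J+n$ with $Y^j\notin N_j$. On $\mathcal T_J$, this index satisfies $Y^{j-i}\in N_{j-i}$ for $1\le i\le n$. We sum over its possible values, using (17), (18) and the bound $f_j\le2$ outside $N_j$:
$$\mathbb P(\mathcal T_J)\le2\pi^{\chi-2}\sum_{j\ge1}(\hat\mu^jQ_j)(N_{j-1})\le4\pi^{\chi-2}\sum_{j\ge1}(x_{j-1}+\ell_j)\le CS\pi^{\chi-3}.$$
The second inequality follows from (4) and (12), and the third from Lemma B.2. By (11), the right side is at most $CS^p$. ∎

**Bounding the excess mass.** Let $A:=\{f_J>\Lambda\}$ and $J\le i<J+n$. By (12), the triangle inequality and data processing,
$$\mathsf H(\hat\mu^iQ_i\cdots Q_{J+1},\hat\mu^J)^2\le n\sum_{J<j<J+n}\ell_j .$$
Using (4), we obtain
$$\mathbb P(Y^i\notin N_i,\,Y^J\in A)\le2(\hat\mu^iQ_i\cdots Q_{J+1})(A)\le4\hat\mu^J(A)+4n\sum_{J<j<J+n}\ell_j .$$
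These $n$ events and $\mathcal T_J$ cover $\{Y^J\in A\}$. Since $\Lambda=4n$, Lemma B.3 gives
$$E_J=\nu^J(A)-\Lambda\hat\mu^J(A)\le4n^2\sum_{J<j<J+n}\ell_j+CS^p .$$
We insert this into the second inequality of (14) and iterate. As $S\le1$, we have $S^p\le2^p(\Delta+\mathcal L_{t_0}^p)$, and so
$$F_0\le C\sum_{j\ge1}\lambda^j\ell_j+CS^p\le C\big(\Delta+\mathcal D_{t_0}+\mathcal L_{t_0}^{\,p}\big). \tag{19}$$

**From Hellinger to KL.** For small $S_0$, (13) and (14) give $H^2:=\mathsf H(\hat\mu^0,\nu^0)^2\le F_0\le1$. Let $\tilde\mu$ be the law with density $\sqrt{f_0}/(1-H^2/2)$ with respect to $\hat\mu^0$. Then
$$\mathrm{KL}(\tilde\mu|\hat\mu^0)+\mathrm{KL}(\tilde\mu|\nu^0)=-2\log(1-H^2/2)\le2F_0 .$$
Two applications of Talagrand's inequality for $\hat\mu^0$ give $\mathscr W_2(\tilde\mu,\mu_{\tau_0})^2\le4\rho(2F_0+\Delta)$. Hence $\mathrm{KL}_{e^{2L}}(\mu_{\tau_0}|\nu_{\tau_0})\le C(F_0+\Delta)$.

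We apply (10) between the levels $\tau_0$ and $\tau_0-1>t_0$, and then (8):
$$\mathrm{KL}(\mu|\nu_0)\le\frac14\int_0^{t_0}\epsilon_t^2\,dt+\frac12\int_{t_0}^{\tau_0}\epsilon_t^2\,dt+C(F_0+\Delta).$$
The middle term is at most $C\mathcal D_{t_0}$, because $\tau_0-t_0\le C$. Together with (19), this proves Proposition 3.6. ∎

### B.3. Proof of Lemma 3.7

We may assume that $\epsilon_t<\infty$. The time-independent drift $b(x):=-x+s^\theta(t,x)/2$ is $(-\alpha)$-regular. Let $\zeta$ solve (6) with $\zeta_0\sim\gamma^d$. By the estimate of Malrieu (2001), in the form used by Dupuis et al. (2026), the law of $\zeta_u$ satisfies the LSI with constant
$$e^{-2\alpha u}+2\int_0^ue^{-2\alpha v}dv\le1+1/\alpha .$$

Let $\xi$ be the stationary Langevin diffusion for $\mu_t$, driven by the same noise. Its drift $-x+s(t,x)/2$ is smooth and of linear growth, being the score of a Gaussian convolution (Polyanskiy and Wu, 2016). This drift differs from $b$ by $\epsilon_t/2$ in $L^2(\mu_t)$. Grönwall's and Minkowski's inequalities give
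$$\|\xi_U-\zeta_U\|_{L^2}\le e^{-\alpha U}\|\xi_0-\zeta_0\|_{L^2}+\frac{\epsilon_t}{2\alpha}.$$
Applying (10) with $L=0$ on $[U,U+1]$, we get
$$\mathrm{KL}(\mu_t|\zeta_{U+1})\le\|\xi_U-\zeta_U\|_{L^2}^2+\epsilon_t^2/8 .$$
Take $\hat\mu$ to be the law of $\zeta_{U+1}$ for a large $U$. ∎

### B.4. Proof of Theorem 3.3

If $M\le1$, replace it by a number $M'\in(1,2)$ with $p<p_\star(M')$. We may thus assume that $M>1$, so that $M_t\le M$ also holds for $t>T$. By Section 2.1,
$$\mathcal D_{t_0}\le\int_{t_0}^Te^{-\kappa(t-t_0)}\epsilon_t^2\,dt+4e^{-\kappa(T-t_0)}\mathrm K_T .$$

In case (ii), apply Proposition 3.6 with $\hat\mu=\mu_{t_0}$.

In case (i), choose $t_1\in(t_0,t_0+1)$ with $\epsilon_{t_1}^2\le\int_{t_0}^{t_0+1}\epsilon_t^2\,dt$. Apply Proposition 3.6 at level $t_1$, with the law given by Lemma 3.7, and let $\eta\to0$. Each of $\epsilon_{t_1}^2$, $\int_{t_0}^{t_1}\epsilon_t^2\,dt$ and $\mathcal D_{t_1}$ is at most $e^\kappa\mathcal D_{t_0}$, and $\mathcal L_{t_1}\le\mathcal L_{t_0}$. The result follows. ∎

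## C. Omitted Proofs of Section 4

It suffices to treat $d=1$. In higher dimension, take the remaining coordinates of the data to be independent standard Gaussians, and the remaining coordinates of the network to be zero.

*Proof of Theorem 4.1(a).* Take $s^\theta(t,x)=\delta e^t$. Then $\nu_0=\mathrm N(\delta T,1)$, so $\mathrm{KL}(\mu|\nu_0)=\delta^2T^2/2$. For fixed $T$, the right side of (3) is $C\delta^2T+O(\delta^{2p})$. Letting $\delta\to0$ gives $T\le2C$, which is false for large $T$. ∎

*Proof of Theorem 4.1(b).* Write $L=M-1$ and $p_\star=M/L$. For $r\ge1$, take
$$s^\theta(t,x)=M\big(x-r-(T-t)/r\big)_+ .$$
Here $s=0$ and $\mathrm K_T=0$. A standard normal variable $\xi$ satisfies $\mathbb E(\xi-z)_+^2\le z^{-3}e^{-z^2/2}$ for $z>0$. Hence
$$\epsilon_t^2\le M^2r^{-3}e^{-r^2/2}e^{-(T-t)},\qquad\mathcal L_0\le M^2r^{-3}e^{-r^2/2}.$$
By dominated convergence, the discounted loss tends to $0$ as $T\to\infty$, for any bounded weight that tends to $0$.

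In backward time $u$, the drift of the sampler is at least $Lx-M(r+u/r)$. Therefore
$$e^{-LT}\zeta_T\ge\zeta_0+\sqrt2\int_0^Te^{-Lu}dB_u-p_\star\Big(r+\frac1{Lr}\Big).$$
The first two terms form a centered Gaussian variable whose variance tends to $1+1/L=p_\star$. It follows that, for some $c_M>0$,
$$\liminf_{T\to\infty}\nu_0\big((T,\infty)\big)\ge\Phi\Big(-\sqrt{p_\star}\Big(r+\frac1{Lr}\Big)\Big)\ge c_M\,r^{-1}e^{-p_\star r^2/2}.$$
On the other hand, $\mu((T,\infty))\to0$. By (4), inequality (3) would imply
$$\tfrac12c_M\,r^{-1}e^{-p_\star r^2/2}\le CM^{2p}\,r^{-3p}e^{-pr^2/2}.$$
When $p\ge p_\star$, this is false for large $r$. ∎

*Proof of Theorem 4.1(c).* Let $\mu=\mathrm N(0,\sigma^2)$ with $\sigma>1$, and put $v_t:=1+(\sigma^2-1)e^{-2t}$. The score $s(t,x)=2(1-1/v_t)x$ has slope less than $2$. Take $s^\theta=s+\delta\mathbf 1_I(t)$, where $I=[\log\sigma,\log\sigma+1]$, and let $T>\log\sigma+1$.

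The equation of the sampler is linear. A displacement at level $t$ reaches level $0$ multiplied by
$$\alpha_t=\exp\int_0^t\Big(1-\frac2{v_u}\Big)du=\frac{e^{-t}\sigma^2}{v_t}.$$
On $I$ we have $\alpha_t\ge\sigma/(2e)$, so the mean of $\nu_0$ is at least $\delta\sigma/(2e)$. The variance of $\nu_0$ is at most $\sigma^2$, because the exact reversal has the same linear part, starts from variance $v_T\ge1$, and ends with variance $\sigma^2$. Thus $\mathrm{KL}(\mu|\nu_0)\ge\delta^2/(8e^2)$.

Letting $T\to\infty$ in (3) would give
$$\frac{\delta^2}{8e^2}\le C\big(\sigma^{-\kappa}\delta^2+\delta^{2p}\big).$$
This is false for large $\sigma$ and small $\delta$. ∎
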